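# Local Limits of Crowd Labeling: Statistical and Computational Optimality under the Permutation-based Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutation-based model for crowd labels assumes only that workers can be ordered by ability and questions by difficulty. Its worst-case rate is known and can be attained in polynomial time. We determine what is achievable for each individual crowd. To every matrix $Q$ in the model we attach two explicit integers. Up to a polylogarithmic rescaling of the sampling rate, the first is the minimax number of wrong labels over all crowds at least as good as $Q$. The second is attained by a polynomial-time estimator that does not know $Q$. Under dense sampling and a planted biclique conjecture, no polynomial-time estimator improves on it, up to an arbitrarily small polynomial rescaling. For low-degree polynomials we prove a matching lower bound unconditionally and at every sampling rate. Two consequences follow. Label recovery has a statistical-computational gap, in which efficiency can square the number of errors but can do no worse. Moreover, the exponential error rates of the Dawid-Skene model fail in the permutation-based model, and an inverse-square law replaces them.

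## 1 Introduction

Large labeled datasets are often built by combining the answers of many unreliable workers. The accuracy of the result depends on the composition of the crowd. Some crowds are good enough for a majority vote. In others the knowledge lies with a minority, who must be identified without access to any true label.

The classical model of Dawid and Skene [8] gives each worker one accuracy for all questions. Shah, Balakrishnan and Wainwright [20] introduced the much larger permutation-based model. They showed that under a difficulty-weighted loss the two models have the same global minimax rate, up to logarithms. They asked whether this rate is attainable efficiently, and Pilliat [17] proved that it is.

The global rate, however, is already realized by crowds so weak that knowing every worker's accuracy would not help. It says little about a crowd that holds plenty of information. For this reason the paper [20] also asks for local minimax rates under general notions of signal strength, for bounds on the Hamming error, and for guarantees that adapt to the signal. This paper addresses these questions, with and without a constraint on running time. Our contributions are the following.

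- We give a formula $N_{\rm stat}(Q)$ for the local minimax number of errors at every matrix $Q$ in the model. It determines the minimax Hamming error under every monotone notion of signal strength.
- We give a second formula $N_{\rm comp}(Q)$, and one polynomial-time estimator that attains it for all $Q$ simultaneously.
- We prove that $N_{\rm comp}(Q)$ is the computational limit at every $Q$. For dense sampling the bound covers all polynomial-time estimators, by a reduction from planted biclique. For arbitrary sampling rates it covers low-degree polynomials.
- We show that both equivalences in the global theory fail locally. The permutation-based model can be much harder than the Dawid-Skene model, and efficient estimators can be much worse than unrestricted ones.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results, Section 4 proves them, and Section 5 lists what remains open.

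## 2 Background and model formulation

### 2.1 Observation model

There are $n$ workers and $d$ questions, with unknown labels $x^*\in\{-1,1\}^d$. Worker $i$ is asked question $j$ with a known probability $p\in(0,1]$. If asked, the worker reports $Y_{ij}=x^*_j$ with probability $Q^*_{ij}$ and $Y_{ij}=-x_j^*$ otherwise. If not asked, $Y_{ij}=0$. The entries of $Y$ are independent. We call $M_{ij}=2Q^*_{ij}-1$ the *margin*, so that $\mathbb E Y_{ij}=pM_{ij}x_j^*$.

The class $\mathbb C_{\rm Perm}$ consists of the matrices in $[\frac12,1]^{n\times d}$ whose rows and columns can be permuted so that every row and every column is non-increasing. The Dawid-Skene class $\mathbb C_{\rm DS}$ is the subclass with identical columns. We impose no relation between $n$ and $d$.

A *profile* is a vector $m\in[0,1]^n$ with $m_1\ge\dots\ge m_n$. Sorting the margins of a matrix $Q\in\mathbb C_{\rm Perm}$ gives profiles
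$$m^{(1)}\le m^{(2)}\le\dots\le m^{(d)},$$
where $m^{(t)}$ belongs to the $t$-th hardest question and the inequalities are coordinatewise.

Throughout, $L=\lceil\log_2(4nd)\rceil$, and $c,C,C_0,C_1,\dots$ are positive universal constants.

### 2.2 Evaluating estimators

Let ${\rm Err}(\hat x)=\#\{j:\hat x_j\ne x_j^*\}$. For matrices in $\mathbb C_{\rm Perm}$, write $Q^*\succeq Q$ if, for every $t$, the $t$-th profile of $Q^*$ dominates that of $Q$. The *local risk* at $Q$ is
$$\mathcal R(\hat x;Q)=\sup_{Q^*\succeq Q}\ \sup_{x^*}\ \mathbb E[{\rm Err}(\hat x)].$$
This is the error that can be guaranteed when the crowd is at least as good as $Q$ and both orderings are unknown.

A condition on $Q^*$ that expresses sufficient signal should remain true when answers become more accurate. Any such condition defines a union of sets $\{Q^*:Q^*\succeq Q\}$. Hence a single estimator that is optimal for every local risk is minimax under every such condition.

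### 2.3 Computational assumption

Consider a bipartite graph in which side $e\in\{1,2\}$ consists of $\kappa_e$ known blocks of $r_e$ vertices each. Under the null hypothesis, edges are present independently with probability $1/2$. Under the alternative, one uniformly random vertex is also chosen from every block, and all edges between chosen vertices on opposite sides are added.

**Conjecture 1 (planted biclique).** *Fix $\eta>0$. Suppose that $\kappa_e,r_e\le n^{O(1)}$ and $r_e\ge n^\eta\kappa_e$ for $e=1,2$. Then every sequence of tests computed by randomized circuits of size $n^{O(1)}$ has type I plus type II error at least $1-o(1)$.*

The condition says that on each side the planted set is polynomially smaller than the square root of the number of vertices. The conjecture follows from the circuit form of the $k$-partite hypergraph planted clique conjecture of Brennan and Bresler [4]; see the appendix. We use circuits so that an arbitrary matrix $Q$ can be built into the reduction. Real arithmetic is carried out to polynomially many bits, as in [16].

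### 2.4 Related work

For the Dawid-Skene model, Karger et al. [12], Zhang et al. [24] and Gao et al. [11] obtain errors that decay exponentially in the total information of the crowd, under conditions that allow the workers to be learned. Khetan and Oh [13] treat a parametric extension, and Bonald and Combes [3] give minimax rates for estimating the accuracies. For the permutation-based model, the closest results are the global ones of [20] and [17].

A parallel literature ranks workers when the labels are known [15, 18]. The survey [7] includes low-degree lower bounds for two-valued matrices in that setting. We know of no earlier characterization of label recovery at every matrix of the model.

Several of our ingredients have precedents.

- The order $\succeq$ is a monotone adversary in the spirit of Feige and Kilian [10].
- Alternating between voting and scoring workers goes back to [8]; see also [14]. Repeatedly restricting attention to the questions that still matter is in the spirit of [15, 17, 18].
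- Growing a support from its largest coordinates is used in sparse phase retrieval and sparse PCA [22, 23]. Our quadratic gap parallels the one for sparse PCA [1].
- Our reduction uses Gaussian rejection kernels [5, 16] and rotations by random design matrices [4, 6]. It also uses a sequence of Gaussian observations, inspired by stochastic localization [9] and Bolthausen's conditioning method [2].
- Our low-degree bound applies the cumulant inequality of Schramm and Wein [19].

## 3 Main results

### 3.1 Two thresholds

Fix a profile $m$ and a number $p>0$, which in these definitions may exceed one. Set $m_{n+1}=0$ and
$$\gamma_k=\frac pn\|m\|_1^2+p\sum_{i\le k}m_i^2,\qquad 0\le k\le n+1 .$$
The first term is the signal-to-noise ratio of the majority vote. The second is the signal-to-noise ratio available once the best $k$ workers have been identified. Call an index $k\in[n+1]$ *needed* if $\gamma_{k-1}<1$, and define
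$$\tau_{\rm stat}(m;p)=\max_{k\text{ needed}}\frac1{p\,m_k^2},\qquad 
\tau_{\rm comp}(m;p)=\max_{k\text{ needed}}\frac1{p\,m_k^2\,\min\{\gamma_k,1\}} . \tag{1}$$
Here $1/0=\infty$, and an empty maximum is zero.

Both quantities count questions. Comparing worker $k$ with the true labels reveals her ability after about $1/(pm_k^2)$ questions. Comparing her with tentative labels of signal-to-noise ratio $\gamma\le1$ takes $1/\gamma$ times as many. We will show that an unrestricted estimator can act as if it held the true labels. An efficient estimator has only the labels supplied by the majority and by the workers it has already found.

For $Q\in\mathbb C_{\rm Perm}$ and $\bullet\in\{{\rm stat},{\rm comp}\}$, define
$$N_\bullet(Q;p)=\max\big\{t\in[d]:\ t\le\tau_\bullet(m^{(t)};p)\big\}, \tag{2}$$
again with value zero if the set is empty. This is the largest $t$ such that the $t$ hardest questions are too few to reveal who can answer them. Both integers are non-increasing in $p$. They can jump as $p$ varies, so our upper and lower bounds match up to a rescaling of $p$.

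### 3.2 The local minimax risk

For a nonempty set $P$ of workers, which we call a *panel*, let $V_j(P)=\sum_{i\in P}Y_{ij}$. Define
$$\theta(k,z)=2\sqrt{pkz}+2z,\qquad z(P,u)=20L+\frac{1}{u+1}\log\binom n{|P|}.$$
The *scan estimator* minimizes
$$u+\#\big\{j:\ |V_j(P)|<\theta\big(|P|,z(P,u)\big)\big\} \tag{3}$$
over all panels $P$ and all $u\in\{0,\dots,d\}$. It returns the majority vote of the minimizing panel.

**Theorem 1.** *Let $Q\in\mathbb C_{\rm Perm}$.*

*(a) For every $Q^*\succeq Q$ and every $x^*$, with probability at least $1-(nd)^{-2}$,*
$${\rm Err}(\hat x_{\rm scan})\le 2N_{\rm stat}\big(Q;\,p/(C_0L^2)\big).$$

*(b) Every estimator, even one that knows $Q$, satisfies*
$$\mathcal R(\hat x;Q)\ge\tfrac13N_{\rm stat}(Q;\,C_0\,p).$$

The two parts are proved in Sections 4.1 and 4.2. The scan ranges over exponentially many panels, so we next construct an efficient estimator.

### 3.3 The cascade estimator

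The estimator lets a weak panel recruit a stronger one, repeatedly. For a panel of size $k$, let $g_j(P)$ be the vote $V_j(P)$, clipped to $\pm(1+2\sqrt{pk})$ and then divided by $\sqrt{pk}$.

A *plan* consists of a start $\sigma\in\{0,1,\dots,n\}$, a batch size $u\le d$, and a possibly empty list of panel sizes $\ell_1<\dots<\ell_T\le n$. The batch size and the panel sizes are powers of two. Thus $T\le L$, and there are at most $4n^2L$ plans. Let $R$ be the smallest power of two that is at least $3L$.

A *run* of a plan assigns each worker other than $\sigma$ to one of $2R$ teams, independently and uniformly. It initializes the set of open questions as $U=[d]$. It then performs $R$ rounds, each with two unused teams $W_0,W_1$:

- **Step 1 (Sampling).** Draw disjoint batches $F_1,\dots,F_T\subseteq U$ of size $u$ uniformly at random, and remove them from $U$.
- **Step 2 (Recruiting).** Set $P_0=W_0$ if $\sigma=0$, and $P_0=\{\sigma\}$ otherwise. For $s=1,\dots,T$, give each $i\in W_{s\bmod 2}$ the score $\sum_{j\in F_s}Y_{ij}\,g_j(P_{s-1})$. Let $P_s$ consist of the $\ell_s$ highest scorers.
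- **Step 3 (Labeling).** Every $j\in U$ with $|V_j(P_T)|\ge\theta(|P_T|,20L)$ receives the sign of that vote as its label and leaves $U$.

A run stops early if too few questions or workers are available for a step.

The *cascade estimator* makes $5L$ independent runs of every plan. It also applies Step 3 once with $U=[d]$ and the panel $[n]$. For each question it returns any label received, and $+1$ if there is none. Its running time is $n^3d\cdot{\rm poly}(L)$.

**Theorem 2.** *(a) Let $Q\in\mathbb C_{\rm Perm}$. For every $Q^*\succeq Q$ and every $x^*$, with probability at least $1-(nd)^{-2}$,*
$${\rm Err}(\hat x_{\rm casc})\le 3N_{\rm comp}\big(Q;\,p/(C_0L^5)\big).$$

*(b) If $Q^*\in\mathbb C_{\rm DS}$ has profile $m$ and $d>\tau_{\rm comp}(m;p/(C_0L^5))$, then $\hat x_{\rm casc}=x^*$ with probability at least $1-(nd)^{-2}$.*

The proof is in Section 4.3.

### 3.4 Computational lower bounds

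Our main lower bound shows that the cascade is optimal among efficient estimators at every crowd.

**Theorem 3.** *Assume Conjecture 1 and fix $\delta>0$. Consider any sequence of matrices $Q\in\mathbb C_{\rm Perm}$ with $d\le n^{O(1)}$, and any sampling rates $p\in(0,1]$. Every polynomial-time estimator, even one that knows $Q$, satisfies*
$$\mathcal R(\hat x;Q)\ge\tfrac14N_{\rm comp}(Q;\,n^\delta)$$
*for all sufficiently large $n$.*

The proof is in Section 4.4. The bound matches Theorem 2 when $p\ge n^{-o(1)}$, and it can be loose for sparser sampling. For all sampling rates, we prove a matching bound against a restricted class. Call a real-valued estimator $f=(f_1,\dots,f_d)$ of *degree $D$* if, for each fixed set of observed entries, every $f_j$ is a polynomial of degree at most $D$ in the answers.

**Theorem 4.** *Let $Q\in\mathbb C_{\rm Perm}$ have entries at most $9/10$. For all $p\in(0,1]$ and $D\ge1$, every estimator of degree $D$ satisfies*
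$$\sup_{Q^*\succeq Q}\ \sup_{x^*}\ \mathbb E\|f-x^*\|_2^2\ \ge\ \tfrac12N_{\rm comp}(Q;\,C_0D^8L^2p).$$

The proof is in Section 4.5.

In all three lower bounds, the hard instances lie in $\mathbb C_{\rm DS}$ whenever the relevant $N$ equals $d$. The results are therefore informative for the classical model too. By Theorems 2(b) and 3, under dense sampling $\tau_{\rm comp}$ is the number of questions at which efficient estimation passes from a constant error rate to exact recovery.

### 3.5 Consequences

The usual measure of signal is collective intelligence. Let $\mathbb C(\Phi)$ be the set of matrices in $\mathbb C_{\rm Perm}$ with $p\sum_iM_{ij}^2\ge\Phi$ for every question $j$.

**Corollary 1.** *(a) Let $Q^*\in\mathbb C(\Phi)$ with $\Phi\ge2C_0L^5$. With probability at least $1-(nd)^{-2}$, the cascade makes at most $CL^{10}n/\Phi^2$ errors, and it makes none if $\Phi^2\ge C_0L^5np$.*

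*(b) If $1\le\Phi\le c\sqrt{np}$, then every estimator has worst-case expected error at least $c\min\{d,\,n/\Phi^2\}$ over $\mathbb C(\Phi)$.*

In the Dawid-Skene model with $d\ge n$, a polylogarithmic $\Phi$ gives exact recovery [20, Theorem 4]. In the permutation-based model the error decays only as $\Phi^{-2}$. Exact recovery then requires $\Phi$ of order $\sqrt{np}$, at which point majority voting already succeeds up to logarithms. No estimator can therefore carry the Dawid-Skene error exponents over to the larger model.

Corollary 1 shows no computational gap, since collective intelligence is too coarse a summary. The gap appears once the shape of the profile is taken into account.

**Corollary 2.** *(a) For all $Q\in\mathbb C_{\rm Perm}$ and $p\le1$,*
$$N_{\rm stat}(Q;p)\le N_{\rm comp}(Q;p)<\big(N_{\rm stat}(Q;p)+1\big)^2 .$$

*(b) Let $p=1$, $d=n$ and $\epsilon>0$. There is a sequence of matrices $Q$ with $\mathcal R(\hat x_{\rm scan};Q)\le C\sqrt n\log^2n$ for which, under Conjecture 1, every polynomial-time estimator has $\mathcal R(\hat x;Q)\ge n^{1-\epsilon}$ for large $n$.*

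Both corollaries are proved in Section 4.6.

## 4 Proofs

In the upper bounds we number the workers from best to worst under $Q^*$. The constant $C_0$ is taken sufficiently large.

### 4.1 Proof of Theorem 1(a): Statistical upper bound

Define the *strength* of a panel on question $j$ by
$$q_j(P)=\frac p{|P|}\Big(\sum_{i\in P}M_{ij}\Big)^2\ \le\ p|P| .$$

**Lemma 1.** *Let $P$ be a fixed panel of size $k$, and let $z>0$.*

*(a) $\mathbb P\big(x_j^*V_j(P)\le-\theta(k,z)\big)\le e^{-z}$.*

*(b) If $q_j(P)\ge64z$, then $\mathbb P\big(x_j^*V_j(P)<\theta(k,z)\big)\le e^{-z}$.*

*(c) We have $\mathbb E[x_j^*g_j(P)]\ge\frac12\min\{q_j(P),1\}^{1/2}$, $\ \mathbb E[g_j(P)^2]\le9$, and $|g_j(P)|\le2+(pk)^{-1/2}$.*

The lemma is proved in Section 4.1.1.

Fix $k$ and $u$. By part (a) and independence across questions, the probability that some panel of size $k$ crosses its threshold with the wrong sign on more than $u$ questions is at most
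$$\binom nk\big(de^{-z(P,u)}\big)^{u+1}\le de^{-20L}.$$
Outside the union of these events, the number of errors is at most the minimum of (3).

Let $\Lambda=C_0L^2$ and $N=N_{\rm stat}(Q;p/\Lambda)$. We may assume $N<d$. Put $t=N+1$ and $m=m^{(t)}$, and compute the $\gamma_k$ at the rate $p/\Lambda$. Then $\tau_{\rm stat}(m;p/\Lambda)<t$, and at least $d-N$ columns of $M$ dominate $m$. By Lemma 1(b), it suffices to find a panel whose strength on those columns is at least $64z(P,N)$. The objective (3) at $(P,N)$ is then at most $2N$, except with probability $de^{-20L}$.

If $\gamma_0\ge\frac12$, take $P=[n]$. Its strength is at least $\Lambda/2$, and $z(P,N)=20L$.

Otherwise, let $k^*$ be the first index with $\gamma_{k^*}\ge1$. It exists because $\tau_{\rm stat}$ is finite. Then $p\sum_{i\le k^*}m_i^2\ge\Lambda/2$. Since $\sum_{i\le n}1/i\le L$, some $k\le k^*$ satisfies $q:=pkm_k^2\ge\Lambda/(2L)$. This index is needed, so $pm_k^2>\Lambda/t$, that is, $k/t<q/\Lambda$. The panel $P=[k]$ has strength at least $q$, and
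$$z(P,N)\le20L+\frac{kL}t\le\frac{(40L^2+L)\,q}\Lambda\le\frac q{64}.$$
The failure probabilities sum to less than $(nd)^{-2}$. ∎

#### 4.1.1 Proof of Lemma 1

Take $x_j^*=1$, and write $V=V_j(P)$ and $q=q_j(P)$. The mean of $V$ is $\mu=\sqrt{pkq}\ge q$, and its variance is at most $pk$. Bernstein's inequality gives $\mathbb P(V\le\mu-\theta(k,z))\le e^{-z}$. Part (a) follows from $\mu\ge0$. Part (b) follows because $q\ge64z$ implies $2\theta(k,z)\le\mu/2+q/16\le\mu$.

For part (c), let $\psi$ be the clipping function. Let $\varphi(\alpha)$ be the value of $\mathbb E\psi(V)$ when all margins are multiplied by $\alpha\in[0,1]$. Then $\varphi(0)=0$. Writing $V_{-i}=V-Y_{ij}$, we have
$$\varphi'(\alpha)=\sum_{i\in P}\frac{pM_{ij}}2\,\mathbb E\big[\psi(V_{-i}+1)-\psi(V_{-i}-1)\big]\ \ge\ \sum_{i\in P}pM_{ij}\,\mathbb P\big(|V_{-i}|\le2\sqrt{pk}\big).$$
While $\alpha\mu\le\sqrt{pk}$, we have $\mathbb EV_{-i}^2\le2pk$, so each probability is at least $\frac12$. Hence $\varphi(1)\ge\frac12\min\{\mu,\sqrt{pk}\}$, which is the first claim.

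The bound on $|g_j|$ is immediate, and it gives $\mathbb Eg_j^2\le9$ when $pk\ge1$. When $pk<1$, use $\mathbb EV^2\le2pk$ instead. ∎

### 4.2 Proof of Theorem 1(b): Statistical lower bound

All three lower bounds use the following random crowd.

**Lemma 2.** *Let $m$ be a profile, let $\lambda\ge2$ be an integer, let $\Lambda>0$, and put $\varepsilon=\lambda^2/\Lambda$. Suppose that $1\le t\le\tau_{\rm comp}(m;\Lambda p)$. Then there are $\gamma\in(0,1]$, $\beta\ge0$ and independent random margins $\xi_1,\dots,\xi_n$, taking values among the entries of $m$, with the following properties.*

*(i) Each worker is either* known, *with $\xi_i$ deterministic, or* hidden. *The hidden margins are identically distributed in $[0,\beta]$.*

*(ii) We have*
$$p\|\mathbb E\xi\|_2^2\le\varepsilon\gamma,\qquad p\beta^2\le\varepsilon\min\Big\{\gamma,\frac1{t\gamma}\Big\}. \tag{4}$$

*(iii) The sorted vector $\xi$ dominates $m$, except with probability at most $1/(e^{\lambda/8}-1)$.*

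*If $t\le\tau_{\rm stat}(m;\Lambda p)$, one can take $\gamma=1$.*

The lemma is proved in Section 4.2.1.

Given $t$ and such a vector $\xi$ for $m=m^{(t)}$, the *hard instance* is defined as follows. The first $t$ questions have margins $\xi$ and independent uniform labels $x\in\{-1,1\}^t$. The other questions have margin one and label $+1$. This matrix lies in $\mathbb C_{\rm Perm}$, and it is $\succeq Q$ on the event in (iii).

Take $t=N_{\rm stat}(Q;C_0p)$, which we may assume is positive. Apply the lemma with $\lambda=40$, $\Lambda=C_0$ and $\gamma=1$. Then $\varepsilon\le1/400$, and (iii) fails with probability less than $0.01$.

Consider question 1, and reveal all other labels. Let $\hat\xi_i$ be the posterior mean of $\xi_i$ given these labels and all answers to the other questions. Conditionally on this information and on $x_1$, the answers to question 1 are independent with margins $\hat\xi_i$. The Hellinger affinity between the cases $x_1=\pm1$ is
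$$\prod_i\Big(1-p+p\sqrt{1-\hat\xi_i^2}\Big)\ge1-p\sum_i\hat\xi_i^2 .$$
Consequently, every estimator satisfies
$$\mathbb P(\hat x_1\ne x_1)\ge\frac12\Big(1-\sqrt{2p\textstyle\sum_i\mathbb E\hat\xi_i^2}\Big). \tag{5}$$

We claim that $\mathbb E\hat\xi_i^2\le16(\mathbb E\xi_i)^2$. This is clear if $i$ is known or if $\mathbb E\xi_i\ge\frac14$. Otherwise $\mathbb P(\xi_i\le\frac12)\ge\frac12$. Let $\pi_v$ be the law of the worker's other $t-1$ hard answers when her margin is $v$. For $v,v'\in[0,\beta]$ with $v'\le\frac12$,
$$\sum_y\frac{\pi_v(y)^2}{\pi_{v'}(y)}=\Big(1+\frac{p(v-v')^2}{1-v'^2}\Big)^{t-1}\le e^{4\varepsilon/3}.$$
By the Cauchy-Schwarz and Jensen inequalities,
$$\mathbb E\hat\xi_i^2=\sum_y\frac{(\mathbb E[\xi_i\pi_{\xi_i}(y)])^2}{\mathbb E[\pi_{\xi_i}(y)]}
\le2\,\mathbb E\xi_i\sum_y\mathbb E\big[\xi_i\pi_{\xi_i}(y)^2\big]\,\mathbb E\Big[\frac1{\pi_{\xi_i}(y)}\,\Big|\,\xi_i\le\tfrac12\Big]
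\le2e^{4\varepsilon/3}(\mathbb E\xi_i)^2,$$
which proves the claim.

By (4) and (5), each hard question is mislabeled with probability at least $\frac12(1-\sqrt{32\varepsilon})>0.35$. The event on which (iii) fails contributes at most $0.01t$ expected errors. Hence $\mathcal R(\hat x;Q)\ge t/3$. ∎

#### 4.2.1 Proof of Lemma 2

Compute the $\gamma_k$ at the rate $\Lambda p$, and let $k$ be a needed index that attains the relevant maximum in (1). Put $\beta=m_k$. Set $\gamma=1$ in the statistical case or if $m_k=0$, and $\gamma=\min\{\gamma_k,1\}$ otherwise.

In all cases $\gamma_{k-1}\le\gamma$ and $\Lambda p\beta^2\le1/(t\gamma)$. We also have $\Lambda p\beta^2\le\gamma$. This is immediate if $\gamma=\gamma_k$, and it follows from the previous inequality if $\gamma=1$.

Workers $i<k$ are known, with $\xi_i=m_i$. For each of the other $n'=n-k+1$ workers, draw $I_i$ uniformly from $[n']$ and set $\xi_i=m_{k-1+\lceil I_i/\lambda\rceil}$. The mean of a hidden margin is at most $\lambda$ times the average of $m_k,\dots,m_n$, and hence at most $\lambda\|m\|_1/n$. Therefore $\Lambda p\|\mathbb E\xi\|_2^2\le\lambda^2\gamma_{k-1}$, which completes the proof of (4).

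Domination holds if $\#\{i:I_i\le\lambda r\}\ge r$ for every $r\le n'$. This is automatic when $\lambda r\ge n'$. Otherwise the count is binomial with mean $\lambda r$, and it falls below $r$ with probability at most $e^{-\lambda r/8}$. Summing over $r$ gives (iii). ∎

### 4.3 Proof of Theorem 2: The cascade estimator

**No wrong labels.** In Steps 2 and 3, a run reads only entries of $Y$ that it has not read before. Indeed, each round uses new teams, each batch is discarded after use, and the scored team is disjoint from the voting panel. The one exception is a plan with $T=0$ and $\sigma\ge1$, which never labels anything because a single vote cannot reach the threshold.

We may therefore apply Lemma 1 conditionally on the past of a run. By part (a) and a union bound, every label given in every run is correct with high probability. It remains to exhibit a plan that labels enough questions.

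**Choice of the plan.** Let $\Lambda=C_0L^5$ and $N=N_{\rm comp}(Q;p/\Lambda)$. We may assume $N<d$. Put $t=N+1$ and $m=m^{(t)}$, and compute the $\gamma_k$ at the rate $p/\Lambda$. Then $\tau_{\rm comp}(m;p/\Lambda)<t$. Call a question *good* if its margins dominate $m$. At most $N$ questions are not good.

Let $k^*$ be the first index with $\gamma_{k^*}\ge1$. If $k^*=0$, the panel $[n]$ has strength at least $\Lambda$ on all good questions, and it labels them by Lemma 1(b). Assume from now on that $k^*\ge1$. The index 1 is then needed, so $t>\Lambda$. Let $u$ be the largest power of two not exceeding $N/(RL)$. Since $R\le6L$, we have $u\ge t/(24L^2)$.

Put $K_0=2^8R^2$. By Chernoff's bound, with high probability every team contains at least $k/(8R)$ of the best $k$ workers, for every power of two $k\in[K_0,n]$. We condition on this event.

Let $k_0$ maximize $km_k$ over powers of two, so that $\|m\|_1\le Lk_0m_{k_0}$. On good questions, the start $\sigma=1$ has strength at least $pm_1^2$. If $k_0\ge K_0$, the start $\sigma=0$ has strength at least $p(k_0m_{k_0})^2/(64R^2n)$. Choose the start with the larger available bound, and call that bound $q_0$. If $k_0<K_0$, then $\|m\|_1^2/n\le L^2K_0m_1^2$. In either case,
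$$pm_1^2\le q_0,\qquad p\|m\|_1^2/n\le CL^4q_0 .$$

Now go through the powers of two $k\in[K_0,k^*]$ in increasing order. Select $k$ whenever $pkm_k^2/(32R)$ exceeds $q_0$ and all earlier values of this expression. Denote the selected indices by $k_1<\dots<k_T$, and set
$$\ell_s=\frac{k_s}{8R},\qquad q_s=\frac{pk_sm_{k_s}^2}{32R}.$$
This specifies the plan.

Every power of two $k<k_s$ satisfies $pkm_k^2\le K_0q_{s-1}$. Comparison with $k_s/2$ gives the same bound for $k=k_s$, with an extra factor of two. Moreover, $\sum_{i\le k_s}m_i^2$ is at most the sum of $km_k^2$ over powers of two $k\le k_s$. This proves the first inequality below, and the second follows in the same way:
$$\Lambda\gamma_{k_s}\le C_1L^4q_{s-1},\qquad \Lambda\gamma_{k^*}\le C_1L^4q_T .$$
Here $C_1$ does not depend on $C_0$. In particular, $q_{s-1}\ge\gamma_{k_s}$. Since each $k_s$ is needed and $\tau_{\rm comp}(m;p/\Lambda)<t$, we obtain
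$$t\,p\,m_{k_s}^2\min\{q_{s-1},1\}>\Lambda\quad(1\le s\le T),\qquad q_T\ge64\cdot20L . \tag{6}$$

**One round.** Suppose a round begins with a set $U$ of more than $2N$ open questions. We show that at least a quarter of them leave $U$.

Let $A_0$ be the set of good questions in $U$, so that $|A_0|\ge|U|/2$. Given $A_{s-1}$, define
$$B_s(K)=\{j\in A_{s-1}:M_{Kj}<m_{k_s}/2\}.$$
These sets increase with $K$, and they are empty for $K\le k_s$. Let $K_s$ be the largest $K\le n$ with $|B_s(K)|\le|U|/(4L)$, and set $A_s=A_{s-1}\setminus B_s(K_s)$. All these sets are determined at the start of the round, and $|A_T|\ge|U|/4$.

We claim that, with high probability, $P_s$ has strength at least $q_s$ throughout $A_s$. This holds for $s=0$. For the inductive step it suffices to show that $P_s\subseteq[K_s]$, since every worker in $[K_s]$ has margin at least $m_{k_s}/2$ on $A_s$. We may assume $K_s<n$.

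The set $B=B_s(K_s+1)$ has more than $|U|/(4L)$ elements. By Chernoff's bound for sampling without replacement, $|B\cap F_s|\ge u/(8L)$ except with probability $e^{-u/(32L)}$.

Take workers $i\le k_s$ and $i'>K_s$ in the scored team. Their scores differ by
$$\Delta=\sum_{j\in F_s}(Y_{ij}-Y_{i'j})\,g_j(P_{s-1}).$$
The terms are independent. The $j$-th has mean $p(M_{ij}-M_{i'j})\,\mathbb E[x^*_jg_j(P_{s-1})]$, which is nonnegative for *every* $j$ because the workers are ordered. Write $\bar q=\min\{q_{s-1},1\}$. On $B$ the two margins differ by at least $m_{k_s}/2$, so Lemma 1(c) gives
$$\mathbb E\Delta\ge\mu_0:=\frac{p\,u\,m_{k_s}\sqrt{\bar q}}{32L}.$$
The variance of $\Delta$ is at most $36pu$. Each term is bounded by $6/\sqrt{\bar q}$, since $\bar q\le p|P_{s-1}|$. Bernstein's inequality and (6) yield
$$\mathbb P(\Delta\le0)\le\exp\Big(-\frac{\mu_0^2}{80pu}\Big)\le\exp(-c\Lambda/L^4)\le e^{-20L}.$$
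Thus the team's members in $[k_s]$, of whom there are at least $\ell_s$, outscore all its members outside $[K_s]$. This proves the claim.

By (6) and Lemma 1(b), Step 3 labels every question of $A_T$ that was not placed in a batch. Hence all of $A_T$ leaves $U$.

**Conclusion.** Since $(3/4)^Rd<1$, the run reaches $|U|\le2N$. It discards at most $RLu\le N$ questions in batches, so it leaves at most $3N$ questions unlabeled. Each excluded event has probability at most $e^{-20L}$, and their union over all runs has probability at most $\frac12(nd)^{-2}$. This proves (a).

For (b), take $Q=Q^*$, so that $N<d$. All questions are good, and the analysis of the first round applies with $A_0=[d]$. The columns are identical, so $B_s(K_s)$ is empty and $A_T=[d]$. The first round therefore labels every question outside its batches. A given question falls in these batches with probability $Tu/d\le\frac12$. Over $5L$ independent runs, some question is missed with probability at most $d\,2^{-5L}$. ∎

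### 4.4 Proof of Theorem 3: Reduction from planted biclique

Margins are nonnegative, so the majority vote always carries some signal, and a hard instance may be easy to tell from pure noise. The reduction therefore simulates the easily learned part of the data by itself. It takes only the centered remainder from the graph.

**Step 1: Preliminaries.** Deleting answers simulates any smaller sampling rate, so we may take $p=1$. Let $t=N_{\rm comp}(Q;n^\delta)$, and suppose that an efficient estimator has $\mathcal R(\hat x;Q)<t/4$ for infinitely many $n$. We work along this subsequence.

Apply Lemma 2 with $\lambda=40$ and $\Lambda=n^\delta$, and let $n'$ be the number of hidden workers. For a hidden worker $i$, (4) implies
$$\beta\,\mathbb E\xi_i\le\frac\varepsilon{\sqrt{n't}},\qquad\beta^2\le\frac\varepsilon{\sqrt t}. \tag{7}$$

Two cases are excluded on statistical grounds.

- If $t\le n^{\delta/2}$, then (4) holds with $\gamma=1$ and with $\varepsilon n^{\delta/2}=o(1)$ in place of $\varepsilon$. Section 4.2 then gives risk at least $t/3$.
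- If $n'\le t$, then $\sum_i\mathbb E\hat\xi_i^2\le\mathbb E\|\xi\|_2^2\le2\varepsilon$ by (4) and (7). Inequality (5) gives the same conclusion.

Hence $n^{\delta/2}\le t\le n'\le n$.

Put $S=2\lceil\log_2n\rceil$. Rename the vector from Lemma 2 as $\xi^0$, and let $\xi=2\sqrt{2S+1}\,\xi^0$. After rescaling $\beta$ and $\varepsilon$, the bounds (4) and (7) hold for $\xi$ with $\varepsilon=O(n^{-\delta}\log n)$. Let $x$ be uniform on $\{-1,1\}^t$. We call a matrix *standard* if its entries are independent $N(0,1)$ variables.

**Step 2: The learnable part.**

**Lemma 3.** *One can efficiently sample side information $\mathcal H$ jointly with $(\xi,x)$, including an $n\times t$ matrix $H$, such that $a=\mathbb E[\xi\mid\mathcal H]$ and $b=\mathbb E[x\mid\mathcal H]$ satisfy the following.*

*(a) Given $\mathcal H$, all coordinates of $\xi$ and $x$ are independent, with efficiently computable laws.*

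*(b) With probability $1-o(1)$, we have $a_i\le2\mathbb E\xi_i$ for all $i$, and $\|b\|_1=o(t)$.*

*(c) If $Z$ is an independent standard matrix, then*
$$\big(\xi,\ x,\ H+(\xi-a)(x-b)^T+Z\big)\quad\text{and}\quad\big(\xi,\ x,\ \xi x^T+\sqrt{2S+1}\,Z\big)$$
*are within $o(1)$ in total variation.*

The lemma is proved in Section 4.4.1. The reduction samples $\mathcal H$ and discards the pair $(\xi,x)$ that generated it. The planted biclique will select a new pair from the posterior.

**Step 3: The centered remainder.** Let $w=n^{\delta/8}$, and take a biclique instance with
$$\kappa_1=\lceil\sqrt{n'}/w\rceil,\quad r_1=\lceil w\sqrt{n'}\rceil,\quad\kappa_2=\lceil\sqrt t/w\rceil,\quad r_2=\lceil w\sqrt t\rceil .$$
These parameters satisfy the hypotheses of Conjecture 1.

For $\alpha=c/\sqrt{\log n}$, there is an efficient randomized map that sends a fair bit to $N(0,1)$ and the constant $1$ to $N(\alpha,1)$, each within total variation $O(n^{-6})$. This is the rejection kernel of [5, 16]; see [6, Lemma 6]. Apply it to every entry of the biadjacency matrix. Up to total variation $o(1)$, the result $G$ is standard under the null. Under the alternative it is $\alpha v_1v_2^T$ plus a standard matrix, where $v_1,v_2$ indicate the planted vertices.

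Divide the hidden workers into $\kappa_1$ groups of size at most $r_1$, one for each block on side 1. For each hidden worker $i$ and each vertex $h$ of her block, draw $\xi_{ih}$ independently from the posterior of $\xi_i$. Let $X_1$ be the $n\times\kappa_1r_1$ matrix with entries $\xi_{ih}-a_i$ at these positions and zeros elsewhere. Construct the $t\times\kappa_2r_2$ matrix $X_2$ in the same way from the posteriors of the labels.

We use the following form of the matrix Bernstein inequality [21]. Suppose a matrix of dimensions $n^{O(1)}$ has independent centered entries bounded by $\rho$, and their variances sum to at most $\nu$ along each row and column. Then its squared operator norm is $O(\nu\log n+\rho^2\log^2n)$ with probability $1-o(1)$.

The posterior variance of a hidden $\xi_i$ is at most $\beta a_i$. Lemma 3(b) and (7) therefore give, with probability $1-o(1)$,
$$\|X_1\|_{\rm op}^2=O\big(w\varepsilon t^{-1/2}\log^2n\big),\qquad\|X_2\|_{\rm op}^2=O\big(w\,t^{1/2}\log^2n\big).$$
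The product is $O(n^{-3\delta/4}\log^5n)$, which is less than $\alpha^2$. In the unlikely event that the product exceeds $\alpha^2$, the test accepts the null. Otherwise it forms
$$J=\alpha^{-1}X_1GX_2^T+E,$$
where $E$ is a fresh centered Gaussian matrix with covariance $I-\alpha^{-2}(X_1X_1^T)\otimes(X_2X_2^T)$.

Up to total variation $o(1)$, we now have
$$J=Z\ \text{ under the null},\qquad J=(X_1v_1)(X_2v_2)^T+Z\ \text{ under the alternative},$$
where $Z$ is standard and independent of $(\mathcal H,X_1,X_2,v_1,v_2)$.

**Step 4: The test.** Let the answers to the $t$ hard questions be the entrywise signs of $H+J$. Let all answers to the other questions be $+1$. Run the estimator, and let $\hat x\in\{-1,1\}^t$ be its output on the hard questions. Reject the null if
$$\Psi:=\sum_{\text{blocks on side 2}}\ \max_{h\text{ in the block}}\ (X_2^T\hat x)_h\ \ge\ t/10 .$$

Under the null, $\hat x$ is independent of $X_2$ given $\mathcal H$, up to total variation $o(1)$. Hoeffding's inequality gives $\Psi=O(\kappa_2\sqrt{r_2\log n})=o(t)$ with probability $1-o(1)$.

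Under the alternative, define $\xi=a+X_1v_1$ and $x=b+X_2v_2$. Every block contains exactly one planted vertex, so this pair is an exact draw from the posterior given $\mathcal H$. Thus $(\mathcal H,\xi,x)$ has the joint law of Lemma 3.

By Lemma 3(c), the hard answers are within $o(1)$ in total variation of Dawid-Skene data with labels $x$ and margins $\mathbb P(|N(0,1)|\le2\xi_i^0)$. These margins are at least $\xi_i^0$, because $\xi_i^0=o(1)$. By Lemma 2(iii), the resulting matrix is $\succeq Q$ with probability at least $0.99$.

The expected number of errors on hard questions is therefore at most $(0.26+o(1))t$. By Markov's inequality, there are at most $0.4t$ errors with probability at least $0.35-o(1)$. On that event and the event of Lemma 3(b),
$$\Psi\ge\langle\hat x,x-b\rangle\ge t/5-o(t).$$
The test has type I error $o(1)$ and power at least $1/3$, which contradicts Conjecture 1. ∎

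#### 4.4.1 Proof of Lemma 3

We begin with a scalar estimate. Suppose that $\vartheta$ is supported in an interval of length at most $1/\rho$, and that $y=\rho\vartheta+N(0,1)$. Then
$${\rm Var}\big(\mathbb E[\vartheta\mid y]\big)\le4\rho^2\,{\rm Var}(\vartheta)^2 . \tag{8}$$
To see this, center $\vartheta$, so that $|\rho\vartheta|\le1$. Let $\Gamma_\vartheta(y)=e^{\rho\vartheta y-\rho^2\vartheta^2/2}$. Jensen's inequality gives $\mathbb E_\vartheta\Gamma_\vartheta(y)\ge e^{-1/2}$. With $\vartheta'$ an independent copy of $\vartheta$, the left side of (8) equals
$$\mathbb E_{y\sim N(0,1)}\frac{(\mathbb E_\vartheta[\vartheta\Gamma_\vartheta(y)])^2}{\mathbb E_\vartheta\Gamma_\vartheta(y)}\le e^{1/2}\,\mathbb E\big[\vartheta\vartheta'(e^{\rho^2\vartheta\vartheta'}-1)\big]\le2e^{1/2}\rho^2\,{\rm Var}(\vartheta)^2 .$$

**The observations.** Put $\rho_s=2^{-s}\sqrt{t\gamma}$ and $\rho_s'=2^{1-s}\sqrt{\varepsilon\gamma}$. For $s=1,\dots,S$, observe
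$$y_s=\rho_s\xi+N(0,I_n),\qquad y_s'=\rho_s'x+N(0,I_t),$$
with independent noise. Let $a_s,b_s$ be the posterior means after $s$ stages. Let $\Delta a_s,\Delta b_s$ be their increments, with $\Delta a_0=\mathbb E\xi$ and $\Delta b_0=0$.

The side information consists of these observations and of a matrix $H$ computed from them with fresh randomness. Each observation involves a single coordinate, which proves (a).

**The increments decay.** By (4), $\rho_s^2\beta^2\le4^{-s}\varepsilon$. Before stage $s$, the posterior variance of $\xi_i$ is at most $\beta a_{s-1,i}$. Hence (8) gives
$$\mathbb E\|\Delta a_s\|_2^2\le4^{1-s}\varepsilon\,\mathbb E\|a_{s-1}\|_2^2 .$$
Martingale increments are orthogonal and $\|a_0\|_2^2\le\varepsilon\gamma$, so $\mathbb E\|a_s\|_2^2\le2\varepsilon\gamma$ for all $s$. Applying (8) to the labels as well, we obtain for $s\ge1$
$$\mathbb E\|\Delta a_s\|_2^2\le8\varepsilon(\rho'_{s+1})^2,\qquad\mathbb E\|\Delta b_s\|_2^2\le4t(\rho_s')^2=64\varepsilon\rho_{s+1}^2 .$$
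By Markov's inequality, with probability at least $1-72S\varepsilon=1-o(1)$,
$$\|\Delta a_s\|_2\le\rho'_{s+1}\quad\text{and}\quad\|\Delta b_s\|_2\le\rho_{s+1}\qquad\text{for }0\le s\le S. \tag{9}$$

The same estimates give $\mathbb E\|b\|_2^2\le6\varepsilon t$, so $\|b\|_1=o(t)$ with high probability. For a hidden worker, the log-likelihood of the value $v\in[0,\beta]$ is, up to a constant,
$$v\sum_s\rho_sy_{s,i}-\frac{v^2}2\sum_s\rho_s^2 .$$
With high probability this is $O(\sqrt{\varepsilon\log n})=o(1)$, uniformly in $i$ and $v$. Hence $a_i\le2\mathbb E\xi_i$, which proves (b).

**The matrix $H$.** Let $\omega_s=\Delta b_{s-1}/\rho_s$ if this vector has norm at most one, and $\omega_s=0$ otherwise. Add to $y_s\omega_s^T$ a matrix with independent rows of law $N(0,I-\omega_s\omega_s^T)$. The result is
$$H_s=\rho_s\,\xi\omega_s^T+Z_s,$$
where $Z_s$ is standard conditionally on $\xi$, $x$ and all earlier stages.

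Exchanging the roles of rows and columns, we obtain $H_s'=\rho_s'\,\omega_s'x^T+Z_s'$ from $y_s'$, where $\omega'_s$ is the truncation of $\Delta a_{s-1}/\rho'_s$. The two noise matrices of a stage are conditionally independent. Therefore all $2S$ of them are independent standard matrices, jointly independent of $(\xi,x)$.

Set $H=\sum_s(H_s+H_s')-ab^T$. On the event (9) the sums telescope, and
$$H+(\xi-a)(x-b)^T=\xi x^T+\sum_{s=1}^S(Z_s+Z_s')-\xi\,\Delta b_S^T-\Delta a_S\,x^T .$$
On the same event, the last two terms have total Frobenius norm at most $2n2^{-S}\le2/n$. After the independent matrix $Z$ is added, deleting them changes the law by at most $2/n$ in total variation. This proves (c). ∎

### 4.5 Proof of Theorem 4: Low-degree lower bound

Let $\Lambda=C_0D^8L^2$ and $t=N_{\rm comp}(Q;\Lambda p)$, which we may assume is positive. Use the hard instance of Section 4.2 with $\lambda=64DL$. Then $\xi_i\le4/5$ and $\varepsilon=64^2/(C_0D^6)$.

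We use the following result of Schramm and Wein [19, Theorem 2.7]. Suppose that, given a random vector $X$ with entries in $[\tau_0,\tau_1]\subset(0,1)$, the observations are independent Bernoulli variables with means $X_e$. Then every polynomial of degree at most $D$ estimates a scalar $x_1$ with mean squared error at least
$$\mathbb Ex_1^2-\sum_{|\alpha|\le D}\frac{{\rm cum}(x_1,(X_e)_{e\in\alpha})^2}{(\tau_0(1-\tau_1))^{|\alpha|}},$$
where $\alpha$ ranges over sets of observations and ${\rm cum}$ denotes the joint cumulant.

Apply this conditionally on the set of observed entries, with $X_{ij}=(1+\xi_ix_j)/2\in[0.1,0.9]$, and then average. This gives
$$\mathbb E(f_1-x_1)^2\ge1-\sum_{1\le|\alpha|\le D}(25p)^{|\alpha|}\chi_\alpha^2,\qquad\chi_\alpha={\rm cum}\big(x_1,(\xi_ix_j)_{(i,j)\in\alpha}\big). \tag{10}$$

View $\alpha\subseteq[n]\times[t]$ as a bipartite graph with $s$ edges and with $v$ questions other than question 1. If $\chi_\alpha\ne0$, two constraints hold.

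- By symmetry under a change of sign of $x_j$, question 1 has odd degree and all other questions have even degree. Hence $s\ge2v+1$.
- The questions of $\alpha$ are connected through hidden workers, since otherwise the arguments of the cumulant split into two independent families. Hence $\sum(\deg i-1)\ge v$, the sum being over the hidden workers of $\alpha$.

The moment-cumulant formula, together with $\mathbb E\xi_i^r\,\mathbb E\xi_i^{r'}\le\mathbb E\xi_i^{r+r'}$, gives
$$|\chi_\alpha|\le(s+1)^{s+1}\prod_i\mathbb E\xi_i^{\deg i}\le(2D)^{2s}\prod_i\mathbb E\xi_i^{\deg i}.$$

There are at most $(2s^2)^s$ shapes of rooted graphs with $s$ edges and with workers marked as known or hidden. Fix a shape and sum over the names of its vertices. The questions contribute at most $t^v$. A worker vertex of degree $r$ contributes $\sum_ip^r(\mathbb E\xi_i^r)^2$, summed over workers of its type. By (4), this is at most $(\varepsilon\gamma)^r$ for a known vertex and at most $\varepsilon\gamma(p\beta^2)^{r-1}$ for a hidden one.

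The product of the worker contributions has $s$ factors, of which at least $v$ equal $p\beta^2$. Bound $v$ of those by $\varepsilon/(t\gamma)$ and all other factors by $\varepsilon\gamma$. The total for the shape is at most
$$t^v\varepsilon^s(t\gamma)^{-v}\gamma^{s-v}=\varepsilon^s\gamma^{s-2v}\le\varepsilon^s .$$
The sum in (10) is therefore at most $\sum_{s\ge1}(800D^6\varepsilon)^s\le0.1$. The same argument applies to each hard question, so the average risk on these questions is at least $0.9t$.

It remains to remove the event on which $\xi$ fails to dominate $m^{(t)}$. Fix $(\xi,x)$ and the observed set. The standardized hard answers are independent and bounded by 3. Expanding $f_j$ in their products gives
$$\max f_j^2\le(9(nd+1))^D\,\mathbb Ef_j^2\le2^{3DL}\,\mathbb Ef_j^2 .$$
Suppose the risk is less than $t/2$ at every $Q^*\succeq Q$. Then $\sum_{j\le t}\mathbb Ef_j^2\le3t$ at any dominating value of $\xi$. By the last display, the risk on the hard questions is at most $8t\,2^{3DL}$ at every value of $(\xi,x)$. The average risk is then at most
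$$\frac t2+\frac{8t\,2^{3DL}}{e^{8DL}-1}<0.9t,$$
a contradiction. ∎

### 4.6 Proofs of Corollaries 1 and 2

**Corollary 1(a).** Let $p_0=p/(C_0L^5)$ and $\Phi_0=\Phi/(C_0L^5)\ge2$. Consider any profile $m$ of $Q^*$ and any index $k$ that is needed at the rate $p_0$. Then
$$\Phi_0/2\le p_0\sum_{i\ge k}m_i^2\le p_0m_k\|m\|_1=\sqrt{p_0m_k^2\cdot n\gamma_0}.$$
Since $\min\{\gamma_k,1\}\ge\gamma_0$, this gives $\tau_{\rm comp}(m;p_0)\le4n/\Phi_0^2$. Also $\gamma_0\ge p_0\|m\|_2^4/n\ge\Phi_0^2/(np_0)$, so no index is needed when $\Phi_0^2\ge np_0$. Both claims now follow from Theorem 2(a).

**Corollary 1(b).** Give $k=\lfloor n/(2C_0\Phi)\rfloor$ workers the margin $\mu=\sqrt{\Phi/(pk)}$ on every question, and give all other workers margin zero. For $\Phi\le c\sqrt{np}$ we have $k\ge1$ and $\mu\le1$. This matrix, and every matrix above it, lies in $\mathbb C(\Phi)$. At the rate $C_0p$ we have $\gamma_0\le\frac12$, so
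$$\tau_{\rm stat}\ge\frac1{C_0p\mu^2}\ge\frac n{4C_0^2\Phi^2}\ge1 .$$
Theorem 1(b) completes the proof.

**Corollary 2(a).** Since $pm_k^2\le\min\{\gamma_k,1\}\le1$, we have $\tau_{\rm stat}\le\tau_{\rm comp}\le\tau_{\rm stat}^2$. This gives the first inequality. Moreover, $\tau_{\rm stat}$ is non-increasing in $m$. Write $N=N_{\rm stat}$ and $N'=N_{\rm comp}$. If $N'>N$, then
$$N'\le\tau_{\rm stat}(m^{(N')};p)^2\le\tau_{\rm stat}(m^{(N+1)};p)^2<(N+1)^2 .$$

**Corollary 2(b).** For a small $\delta>0$, give $\lceil n^{1/2+\delta}\rceil$ workers the margin $n^{-1/4}$ on every question, and give the others margin zero. At the rate $1/(C_0L^2)$, only indices of the first kind are needed, so $\tau_{\rm stat}\le C_0L^2\sqrt n$. At the rate $n^\delta$, the index 1 is needed and $\gamma_1=O(n^{-1/2+3\delta})$, so $\tau_{\rm comp}\ge cn^{1-4\delta}$. Apply Theorems 1(a) and 3 with $\delta<\min\{\epsilon/4,1/6\}$. ∎

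## 5 Discussion

The local difficulty of crowd labeling is governed by the hardest questions, and by whether there are enough of them to reveal who can answer them. An unrestricted estimator needs $\tau_{\rm stat}$ such questions, and an efficient one needs $\tau_{\rm comp}$. Several problems remain open.

- For polynomially small $p$, our matching lower bound covers only low-degree polynomials. A tight reduction in that regime would need a way to produce sparse observations without losing signal.
- Our bounds match only after a rescaling of $p$. They do not resolve the regime with a bounded number of answers per question.
- The local risk lets the easier questions become so easy that they say nothing about the workers. A benchmark that also bounds $Q^*$ from above would reward estimators that learn from those questions, and its value is unknown in general.
- We have treated binary labels, symmetric errors and random assignments. We have not addressed efficient estimation of the matrix $Q^*$ itself.

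## Appendix: Conjecture 1 from hypergraph planted clique

The $k$-partite hypergraph conjecture of [4] concerns a random $s$-uniform hypergraph of density $1/2$, for any fixed $s\ge3$, whose vertices form $\kappa$ known parts of size $r$. It asserts that a clique with one random vertex in each part cannot be detected efficiently when $\kappa=o(r)$.

Split the parts into $s=s_1+s_2$ equal classes, and keep only the hyperedges with one vertex in each class. Regard tuples from the first $s_1$ classes as vertices on side 1, and tuples from the other classes as vertices on side 2. Side $e$ then has $(\kappa/s)^{s_e}$ blocks of size $r^{s_e}$, and under the alternative each block contains one planted tuple. We may delete blocks, and we may enlarge blocks by adding vertices with fresh random edges. Shuffling each block then makes the planted positions independent and uniform.

It therefore suffices to have $(\kappa/s)^{s_e}\ge\kappa_e$ and $r^{s_e}\le r_e$. For a small constant $\zeta>0$, take
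$$s_e=\lceil\zeta^{-1}\log_n\kappa_e\rceil+2,\qquad\kappa=s\lceil n^\zeta\rceil,\qquad r=\lfloor n^{\zeta(1+\zeta)}\rfloor .$$
The first requirement holds by construction. For the second, $r^{s_e}\le(\kappa_en^{3\zeta})^{1+\zeta}\le n^\eta\kappa_e\le r_e$ once $\zeta$ is small enough. The integers $s_e$ are bounded, so we may pass to a subsequence on which they are constant. A test violating Conjecture 1 thus yields a test violating the hypergraph conjecture.
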